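\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Information-Directed Selection Learns the Optimal Allocation\\ at the Minimax Rate}
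\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment that looks for the best $k$ of $K$ arms must learn how to divide its samples while it collects them. We determine how fast this can be done. Our results hold for every $k$, for Gaussian rewards, and for Bernoulli, Poisson and gamma rewards with means in a compact interval. After $n$ samples, top-two Thompson sampling with information-directed selection (IDS) has gathered, in expectation, all but a fraction $O(\sqrt{(K+T\log n)/n})$ of the evidence that the optimal allocation would gather. Here $T$ is the problem complexity, and the hidden constant does not depend on $K$, $k$ or the means. Every sampling rule loses a fraction of order $\sqrt{T\log K/n}$ on some instance, so the rate is minimax optimal when $n$ is polynomial in $K$. For bounded gaps, it follows that the algorithm needs only $(1+o(1))T\log(1/\delta)$ samples once $\log(1/\delta)$ dominates $\log(K+T)$. No algorithm achieves this when $\log(1/\delta)=O(\log K)$. The analysis rests on an entropy inequality that IDS satisfies against all allocations at once. We also show that the best fixed coin, used in place of IDS, loses a factor of exactly two in the worst case.
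\end{abstract}

\section{Introduction}

In best-$k$-arm identification, an experimenter samples $K$ arms one at a time in order to find the $k$ largest means. The asymptotic theory of this problem is organized around a single optimization. An allocation $\bp$ of the sampling effort produces evidence for the correct answer at a rate $\Gamma(\bp)$ per sample, and the largest rate $\Gamma^*$ determines both the decay of the posterior error and the number of samples needed at high confidence \citep{GK16,Russo20}. The maximizer depends on the unknown means, so it has to be learned.

\citet{You23} proposed a simple way to learn it. Top-two Thompson sampling (TTTS) nominates two arms, and \emph{information-directed selection} (IDS) plays each with probability equal to its share of the information that separates them. They proved asymptotic optimality for Gaussian rewards with $k=1$ and distinct means, and left $k>1$ open. Their experiments suggest much more. The optimality gap $\Gamma^*-\Gamma(\bp_n)$ decays for $k>1$ and for Bernoulli rewards, and the advantage over a fair coin is already clear with $500$ arms at $\delta=10^{-3}$.

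A limit theorem for a fixed instance cannot explain such experiments. The optimal allocation has $K$ coordinates, some of which may be arbitrarily small, and for $k>1$ its binding constraints form a graph that changes with the means \citep{You23}. One might expect that learning it takes far longer than finding the best arms. We ask how quickly the optimality gap can be closed by any method, and whether IDS closes it that quickly.

\paragraph{Our contributions.}
Write $T=1/\Gamma^*$. Theorem~\ref{thm:rate} shows that the expected relative optimality gap of TTTS with IDS is $O(\sqrt{(K+T\log n)/n})$ at every time $n$. The instance enters only through $K$ and $T$. Ties among the top arms or among the bottom arms are allowed, and there is no forced exploration after one initial sample per arm. Theorem~\ref{thm:lower} gives a lower bound of order $\sqrt{T\log K/n}$ for every sampling rule and every $k$. Together they identify the minimax rate at which the optimal allocation can be learned, for all budgets polynomial in $K$.

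Theorem~\ref{thm:confidence} turns the rate into a sample complexity bound that holds for every $\delta$ and has the exact leading term $T\log(1/\delta)$. With Proposition~\ref{prop:logK}, it shows that $\log(1/\delta)\gg\log K$ is the threshold at which the asymptotic theory becomes uniformly valid. Finally, Proposition~\ref{prop:tuning} shows that the worst-case price of the best fixed coin is exactly two. The example of \citet{You23} in which optimal tuning fails has a relative loss of about $10^{-7}$.

\paragraph{Related work.}
TTTS is due to \citet{Russo20}. Top-two rules with a fixed coin were analyzed asymptotically by \citet{Qin17}, \citet{Shang20} and \citet{Jourdan22}. Other rules that reach the optimal allocation in the limit for $k=1$ appear in \citet{ChenRyzhov23} and \citet{Bandyopadhyay24}. \citet{QinYou23} extend IDS to general queries and prove asymptotic optimality for several of them. \citet{GoldbergerRudi26} observe that these results leave general $k$ without a guarantee on the posterior error, and they obtain half of the optimal exponent with another rule.

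The closest finite-sample analyses concern $k=1$ and a fixed coin. \citet{JourdanDegenne23} treat a Gaussian top-two rule with an optimistic leader, and their leading constant is twice the fair-coin complexity. \citet{NguyenDam26} obtain the exact fixed-coin constant for Bernoulli rewards, with remainders whose constants depend on the instance. Finite-sample bounds with leading constant $T$ are known for other algorithms \citep{DKM19,Wang21,Barrier22}. According to the comparison in \citet{JourdanDegenne23}, the first of these needs $\log(1/\delta)\gtrsim KT$, the second has a remainder exponential in $K$, and the third depends on the smallest optimal weight. Bounds for best-$k$-arm identification that scale well with $K$ give up the leading constant \citep{Kalyanakrishnan12,ChenLiQiao17,Simchowitz17}.

We borrow three ideas. Our treatment of an underestimated arm adapts the posterior-odds argument of \citet{AgrawalGoyal17}. Proposition~\ref{prop:logK} is a lower bound of the kind proved by \citet{Simchowitz17} and \citet{ChenLiQiao17}, with the constant tracked. The comparison of the algorithm with its own earlier allocation is a noisy analogue of the monotonicity of multiplicative algorithms in optimal design \citep{Yu10}.

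\section{Preliminary}

\paragraph{Problem formulation.}
Let $1\le k<K$. The rewards of arm $i\in[K]$ are independent draws with mean $\theta_i$ from a natural exponential family with densities proportional to $\exp(\eta y-\Psi(\eta))$. We write $\eta(x)$ for the natural parameter at mean $x$, $V(x)$ for the variance, and $d(x,y)$ for the Kullback--Leibler divergence. The set $\I=\I(\bth)$ of the $k$ largest means is assumed unique. Its members are the top arms, and the others are the bottom arms. The gap of a top arm is $\Delta_i=\theta_i-\max_{j\notin\I}\theta_j$, and the gap of a bottom arm is $\Delta_j=\min_{i\in\I}\theta_i-\theta_j$.

\begin{assumption}[Model]\label{as:model}
The means lie in an interval $\Lambda_0$, and the arms have independent priors supported on an interval $\Lambda$. One of the following holds.
\begin{itemize}
\item[\textup{(G)}] The rewards are Gaussian with variance one, $\Lambda_0=\Lambda=\R$, and the prior is flat.
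\item[\textup{(E)}] $\Lambda$ is compact, $\eta(\Lambda)$ lies in the interior of the natural parameter space, and $\Lambda_0$ is a nondegenerate compact interval in the interior of $\Lambda$. The prior density of each arm lies between two positive constants on $\Lambda$.
\end{itemize}
\end{assumption}

Case (G) is the setting of the theorem of \citet{You23}, and case (E) is a product-prior version of the setting of \citet{Russo20}. In both, $0<v_-\le V\le v_+<\infty$ on $\Lambda$.

Throughout, the constants $c,c_0,c_1,\dots$ and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the family, the two intervals and the bounds on the prior. They never depend on $K$, $k$, $\bth$, $n$ or $\delta$, and under (G) they are universal. The value of $c$ may change between occurrences.

Rounds are numbered from $0$. Let $N_{t,i}$ be the number of samples of arm $i$ before round $t$, and put $\bp_t=\bN_t/t$. Let $\theta_{t,i}$ be the sample mean projected onto $\Lambda$, and let $\Pi_t$ be the posterior. Expectations are taken with $\bth$ fixed.

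\paragraph{Generalized Chernoff information.}
For a positive vector $\bq$ and $\bvt\in\Lambda^K$, define
\[
C_{i,j}(\bq;\bvt)=q_i\,d(\vartheta_i,\bar\vartheta)+q_j\,d(\vartheta_j,\bar\vartheta),
\qquad
\bar\vartheta=\frac{q_i\vartheta_i+q_j\vartheta_j}{q_i+q_j},
\]
and set $C_{i,j}=0$ if $q_iq_j=0$. This function is homogeneous of degree one in $\bq$, and $\partial C_{i,j}/\partial q_i=d(\vartheta_i,\bar\vartheta)$ \citep{You23}. Put
\[
\Gamma(\bq)=\min_{(i,j)\in\I\times\I^c}C_{i,j}(\bq;\bth),
\qquad
\Gamma^*=\Gamma(\bp^*)=\max_{\bp}\Gamma(\bp),
\qquad
T=1/\Gamma^*,
\]
where the maximum is over probability vectors. Thus $T\,\Gamma(\bq)\le\sum_iq_i$ for all $\bq$. We have $T\asymp\sum_i\Delta_i^{-2}$ by Lemma~\ref{lem:C}.

\paragraph{The algorithm.}
The selection function of \citet{You23} is
\[
h_{i,j}(\bq;\bvt)=\frac{q_i\,d(\vartheta_i,\bar\vartheta)}{C_{i,j}(\bq;\bvt)}=\frac{\partial\log C_{i,j}}{\partial\log q_i}.
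\]
When $\vartheta_i=\vartheta_j$ we use its limit $q_j/(q_i+q_j)$. Algorithm~\ref{alg:main} is their TTTS-IDS. They allow any pair from the two set differences in line 6, and we fix one choice. For $k=1$ there is only one pair.

\begin{algorithm}[ht]
\caption{TTTS-IDS}\label{alg:main}
\begin{algorithmic}[1]
\State Play each arm once.
\For{$t=K,K+1,\dots$}
\State Draw $\by\sim\Pi_t$ and set $\A_t=\I(\by)$.
\State Draw $\bx\sim\Pi_t$ repeatedly until $\A_t'=\I(\bx)$ differs from $\A_t$.
\State List the arms by increasing $N_{t,i}$, breaking ties by index.
\State With probability $1/2$, nominate the first arm $i$ of $\A_t\setminus\A_t'$ and the last arm $j$ of $\A_t'\setminus\A_t$. Otherwise nominate the last arm $i$ of $\A_t\setminus\A_t'$ and the first arm $j$ of $\A_t'\setminus\A_t$.
\State Play $I_t=i$ with probability $h_{i,j}(\bN_t;\bth_t)$, and $I_t=j$ otherwise.
\EndFor
\end{algorithmic}
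\end{algorithm}

We need one structural property of the reward family: sampling an arm more should not increase its share of the information.

\begin{assumption}[Diminishing share]\label{as:share}
For every $\bvt\in\Lambda^K$, $h_{i,j}(\bq;\bvt)$ is nonincreasing in $q_i$.
\end{assumption}

\begin{lemma}\label{lem:families}
Assumption~\ref{as:share} holds when $V$ is concave, which covers Gaussian, Bernoulli, binomial and Poisson rewards. It also holds for gamma rewards of known shape, including exponential rewards.
\end{lemma}

The proof is in Appendix~\ref{app:facts}. Both assumptions are in force from now on.

\section{Finite-time optimality for best-\texorpdfstring{$k$}{k}-arm identification}

\subsection{The rate of convergence to the optimal allocation}

\begin{theorem}[Optimality gap]\label{thm:rate}
Under TTTS-IDS, for all $K$, $k$, $\bth$ and $n\ge K$,
\[
\E\left[1-\frac{\Gamma(\bp_n)}{\Gamma^*}\right]\le c\,\eps_n,
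\qquad\text{where}\quad
\eps_n=\sqrt{\frac{K+T\log n}{n}}.
\]
Moreover, $\E\left[-\log\Pi_n(\{\bx:\I(\bx)\ne\I\})\right]\ge(1-c\,\eps_n)\,n\Gamma^*$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The next result, proved in Appendix~\ref{app:lower}, applies to all sampling rules, including those that know $n$ and solve the allocation problem in every round.

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $K_0$ and $\Delta_0>0$, depending only on the model, with the following property. Let $K\ge K_0$, $1\le k<K$, $0<\Delta\le\Delta_0$ and $n\ge K\Delta^{-2}\log K$. For every sampling rule there is an instance with all gaps in $[\Delta/2,\Delta]$ on which
\[
\E\left[1-\frac{\Gamma(\bp_n)}{\Gamma^*}\right]\gtrsim\sqrt{\frac{T\log K}{n}}.
\]
\end{theorem}

On this class $T\asymp K/\Delta^2\gtrsim K$. Hence, for any fixed $a$ and $K\Delta^{-2}\log K\le n\le K^a$, the minimax relative optimality gap has order $\sqrt{T\log K/n}$, and TTTS-IDS attains it. For larger $n$ the two bounds differ by a factor of order $\sqrt{\log n/\log K}$.

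\subsection{Sample complexity at a fixed confidence}

An algorithm is $\delta$-correct if, on every instance, it stops with a wrong answer with probability at most $\delta$. Write $\ell=\log(1/\delta)$. Every such algorithm needs at least $T(\ell-O(1))$ samples in expectation \citep{GK16,You23}. We use the Chernoff stopping rule
\[
\tau_\delta=\inf\Big\{t\ge K:\min_{(i,j)\in\hat\I_t\times\hat\I_t^c}C_{i,j}(\bN_t;\bth_t)>\gamma_t\Big\},
\qquad
\gamma_t=\ell+\log(1+\ell)+8\log t,
\]
where $\hat\I_t$ holds the $k$ largest coordinates of $\bth_t$, and we recommend $\hat\I_{\tau_\delta}$.

\begin{theorem}[Sample complexity]\label{thm:confidence}
With this stopping rule, TTTS-IDS is $\delta$-correct. For all $K$, $k$, $\bth$ and $\delta\in(0,1)$,
\[
\E[\tau_\delta]\le\Big(\sqrt{T\ell}+c\sqrt{K+T\log(K+T+\ell)}\Big)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:confidence}. Consider any sequence of problems with gaps in $[K^{-a},1]$ for a fixed $a$. Theorem~\ref{thm:confidence} gives $\E[\tau_\delta]/(T\ell)\to1$ whenever $\ell/\log K\to\infty$. This condition cannot be weakened.

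\begin{proposition}[The threshold $\log K$ is necessary]\label{prop:logK}
Fix $x_0<x_1$ in $\Lambda_0$, and let $k=\lfloor\sqrt K\rfloor$ and $\delta\le1/2$. For every $\delta$-correct algorithm there is an instance with $k$ means equal to $x_1$ and the others equal to $x_0$ on which its stopping time satisfies
\[
\E[\tau]\ge(1-o(1))\,T\left(\ell+\tfrac14\log K\right).
\]
Here $o(1)\to0$ as $K\to\infty$, uniformly in $\delta$ and in the algorithm.
\end{proposition}

\section{Information-directed selection and an entropy inequality}

\subsection{Comparison with every allocation}

IDS was derived from the stationarity conditions at $\bp^*$. We use a different property, which holds at every allocation and does not involve the binding constraints. For a pair $(i,j)$, put
\[
U(\bq)=\frac1{q_i}+\frac1{q_j},
\qquad
R(\bN,\bq;\bvt)=\frac{C_{i,j}(\bN;\bvt)}{C_{i,j}(\bq;\bvt)},
\]
with $R=U(\bq)/U(\bN)$ when $\vartheta_i=\vartheta_j$. Write $R_t(\bq)=R(\bN_t,\bq;\bth_t)$ for the pair nominated in round $t$. It compares the evidence that the algorithm holds on this pair with the evidence that $\bq$ would give.

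We draw an infinite table of rewards for each arm in advance. Let $\cG_t$ be generated by the whole table and by the algorithm's randomness before round $t$. Let $\cF_t$ also include the posterior draws and the nomination of round $t$.

\begin{lemma}[Entropy inequality]\label{lem:entropy}
For every positive $\cF_t$-measurable vector $\bq$,
\[
\E\left[\log\frac{N_{t,I_t}}{q_{I_t}}\,\Big|\,\cF_t\right]\le\log R_t(\bq).
\]
\end{lemma}

\begin{proof}
Let $F$ be $\log C_{i,j}(\cdot\,;\bth_t)$ as a function of the logarithms $(w_i,w_j)$ of the two counts. If the two estimates coincide, use $-\log U$ instead. By homogeneity, $F=w_j+f(w_i-w_j)$ with $f'=h_{i,j}$. Assumption~\ref{as:share} makes $f$ concave, so $F$ is concave. Its gradient is $(h_{i,j},h_{j,i})$. The tangent inequality at $\log\bN_t$, evaluated at $\log\bq$, is the claim.
\end{proof}

The logarithms on the left cannot all be small, whichever arms are played.

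\begin{lemma}[Counting]\label{lem:count}
Let $s\ge K$, and let $\cR$ be any set of $M$ rounds, all at least $s$. On every sample path,
\begin{align}
\sum_{t\in\cR}\log\frac{N_{t,I_t}}{p^*_{I_t}}&\ge\log M!\,,\label{eq:count1}\\
\sum_{t\in\cR}\log\frac{N_{t,I_t}}{N_{s,I_t}}&\ge\int_0^{(M-K)_+}\log(1+y/s)\,dy.\label{eq:count2}
\end{align}
\end{lemma}

\begin{proof}
Suppose arm $i$ is played $M_i$ times in $\cR$. At the $m$-th of these plays its count is at least $N_{s,i}+m-1\ge m$. So the first sum is at least $\log\prod_iM_i!\,(p_i^*)^{-M_i}$. This is at least $\log M!$, because a multinomial probability is at most one.

Let $\phi(x)=\int_0^x\log(1+y)\,dy$, which is convex and increasing on $[0,\infty)$. The second sum is at least $\sum_iN_{s,i}\,\phi((M_i-1)_+/N_{s,i})$. By Jensen's inequality with weights $N_{s,i}/s$, this is at least $s\,\phi((M-K)_+/s)$.
\end{proof}

TTTS usually nominates a pair whose evidence is close to the minimum. With $\bq=\bp^*$, the two lemmas then say that the minimum evidence is nearly optimal on average over time. With $\bq=\bN_s$, they say that the evidence per sample at time $s$ cannot be much higher than its average afterwards. Applying the second statement on shorter and shorter windows carries the guarantee from the time average to the final time, with no loss in the rate.

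\subsection{Selection versus tuning}

Let TTTS-$\beta$ be Algorithm~\ref{alg:main} with the probability in line 7 replaced by a constant $\beta\in(0,1)$.

\begin{proposition}[The price of tuning]\label{prop:tuning}
Under TTTS-$\frac12$, $\E[\Gamma(\bp_n)]/\Gamma^*\ge\frac12-c\,\eps_n$ on every instance. Conversely, under \textup{(G)}, for each $\epsilon>0$ there are $K$, $k$ and $\bth$ such that TTTS-$\beta$ has $\limsup_n\E[\Gamma(\bp_n)]/\Gamma^*\le\frac12+\epsilon$ for every $\beta\in(0,1)$.
\end{proposition}

The first part extends the factor-two guarantee of \citet{Russo20} to all $k$ and to finite time. By the second, tuning the coin with full knowledge of the instance does not improve the worst case. The proof is in Appendix~\ref{app:tuning}.

\section{Conclusion}

TTTS-IDS learns the optimal allocation for best-$k$-arm identification at the minimax rate, although it never solves the allocation problem and each selection involves only two arms. Our bounds have some limits. The constants are not optimized, and outside the Gaussian case they depend on the interval of means. We do not treat families that violate Assumption~\ref{as:share}, or other ways of choosing the pair in line 6. We count samples and not posterior draws. It also remains open whether $\log n$ in Theorem~\ref{thm:rate} can be replaced by $\log(K+T)$.

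\appendix

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{Preliminary}

We use the elementary estimates of Lemma~\ref{lem:C} in Appendix~\ref{app:facts}, and the one-sided information
\begin{equation}\label{eq:Cplus}
C^+_{i,j}(\bq;\bvt)=C_{i,j}(\bq;\bvt)\,\mathbf 1\{\vartheta_i>\vartheta_j\}
=\min_{x_i\le x_j\text{ in }\Lambda}\big\{q_id(\vartheta_i,x_i)+q_jd(\vartheta_j,x_j)\big\}.
\end{equation}
The second expression is standard \citep{GK16}. The empirical evidence for the correct answer is
\[
G_t=\min_{(i,j)\in\I\times\I^c}C^+_{i,j}(\bN_t;\bth_t).
\]

\paragraph{Concentration.}
Let $\bar Y_{i,m}$ be the average of the first $m$ rewards of arm $i$. Put $\chi=0$ under (G) and $\chi=1$ under (E). For $t\ge K$, let $\cE_t$ be the event that, for all $i$ and $1\le m\le m'\le t$,
\begin{align}
|\bar Y_{i,m}-\theta_i|&\le c\Big(\sqrt{\tfrac{\log t}{m}}+\chi\tfrac{\log t}{m}\Big),\label{eq:conc1}\\
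|\bar Y_{i,m}-\bar Y_{i,m'}|&\le c\Big(\sqrt{\big(\tfrac1m-\tfrac1{m'}\big)\log t}+\chi\tfrac{\log t}{m}\Big).\label{eq:conc2}
\end{align}
The difference in \eqref{eq:conc2} is a weighted sum of centered rewards. The weights are at most $1/m$ in absolute value, and their squares sum to $1/m-1/m'$. Under (E) the rewards are uniformly sub-exponential. There are at most $2t^3$ inequalities, so Bernstein's inequality (or the Gaussian tail bound) gives $\Prob(\cE_t^c)\le t^{-3}$ for a suitable $c$. The event $\cE_t$ depends only on the reward table.

On $\cE_n$ we have $|\theta_{t,i}-\theta_i|\lesssim\sqrt{\log n/N_{t,i}}$ for $K\le t\le n$. Under (E), the case $N_{t,i}<\log n$ follows from the boundedness of $\Lambda$. Lemma~\ref{lem:C}(b) then gives, for every pair and every positive $\bq$,
\begin{equation}\label{eq:lip}
\Big|\sqrt{C^+_{i,j}(\bq;\bth_t)}-\sqrt{C^+_{i,j}(\bq;\bth)}\Big|\lesssim\sqrt{\frac{U(\bN_t)}{U(\bq)}\log n},
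\qquad
\big|\sqrt{G_t}-\sqrt{\Gamma(\bN_t)}\big|\lesssim\sqrt{\log n}.
\end{equation}

\begin{lemma}[Posterior estimates]\label{lem:posterior}
Let $\psi(z)=e^{-z}/(1+\sqrt z)$. On $\cE_t$, for all $i\ne j$ and $w>0$,
\[
\Pi_t(|x_i-\theta_{t,i}|>w)\le t^ce^{-N_{t,i}w^2/(2v_+)},
\qquad
t^{-c}\le\frac{\Pi_t(x_j>x_i)}{\psi\big(C^+_{i,j}(\bN_t;\bth_t)\big)}\le t^c.
\]
\end{lemma}

\begin{proof}
Since $t\ge2$, constant factors can be absorbed in $t^{\pm c}$. Under (G) the claims are the usual Gaussian tail bounds.

Under (E), write $N=N_{t,i}$ and $\bar Y=\bar Y_{i,N}$. The log-likelihood at $\theta_{t,i}$ exceeds that at $x$ by
\[
Nd(\theta_{t,i},x)+N(\bar Y-\theta_{t,i})(\eta(\theta_{t,i})-\eta(x)).
\]
The second term vanishes unless $\bar Y\notin\Lambda$. In that case $|\bar Y-\theta_i|\gtrsim1$, so \eqref{eq:conc1} forces $N\lesssim\log t$ and then bounds the term by $O(\log t)$. Also $\int_\Lambda e^{-Nd(\theta_{t,i},x)}dx\asymp N^{-1/2}$. Hence the posterior density is within a factor $t^c$ of $e^{-Nd(\theta_{t,i},x)}$.

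Both upper bounds now follow by integrating over the bounded domain and using \eqref{eq:Cplus}. For the lower bound, the objective in \eqref{eq:Cplus} is $O(t)$-Lipschitz on $\Lambda^2$. Integrate over the feasible points within distance $1/t$ of its minimizer, a region of area $\gtrsim t^{-2}$.
\end{proof}

\subsection{Proof outline}

\begin{definition}
Round $t\ge K$ is \emph{regular} if $\cE_t$ holds, $\A_t=\I$, and every pair $(i,j)\in(\A_t\setminus\A_t')\times(\A_t'\setminus\A_t)$ has $C^+_{i,j}(\bN_t;\bth_t)\le G_t+c_1\log t$.
\end{definition}

The constant $c_1$ is chosen below. In a regular round, the nominated pair lies in $\I\times\I^c$ and satisfies
\begin{align}
\sqrt{C_{i,j}(\bN_t;\bth)}&\le\sqrt{G_t}+O(\sqrt{\log t})\le\sqrt{\Gamma(\bN_t)}+O(\sqrt{\log t}),\label{eq:greedy}\\
\sqrt{\Gamma(\bq)R_t(\bq)}&\le\sqrt{G_t}+O(\sqrt{\log t})\qquad\text{for all positive }\bq.\label{eq:ratio}
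\end{align}
Both follow from \eqref{eq:lip} with $n=t$. For \eqref{eq:ratio}, multiply \eqref{eq:lip} by $\sqrt{R_t(\bq)}$, and use $R_t(\bq)C^+_{i,j}(\bq;\bth_t)=C^+_{i,j}(\bN_t;\bth_t)$ and $R_t(\bq)\asymp U(\bq)/U(\bN_t)$.

We first show that few rounds are irregular. We then compare the algorithm with $\bp^*$, and finally with its own past.

\subsection{Sufficient exploration}

Let $\rho_t=c_2\sqrt{\log t}$. A posterior draw $\bx$ in round $t$ is \emph{typical} if $|x_a-\theta_a|\le\rho_t/\sqrt{N_{t,a}}$ for all $a$. Arm $b$ is \emph{settled} if $\rho_t/\sqrt{N_{t,b}}<\Delta_b/6$. The words ``first'', ``before'' and ``after'' refer to the list in line 5 of Algorithm~\ref{alg:main}, and $\bx$ denotes the accepted draw in line 4.

An irregular round is \emph{exceptional} if $\cE_t$ fails, or $\A_t=\I$, or one of $\bx,\by$ is atypical. Any other irregular round is \emph{wasted} if the first arm of $\A_t\triangle\A_t'$ is settled, and \emph{early} if it is not. The type of a round is determined before the coins in lines 6 and 7 are tossed.

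\begin{proposition}\label{prop:explore}
Suppose that line 7 plays the earlier of the two candidates with probability at least $h_0>0$. Let $W$ be the total number of exceptional and wasted rounds, and let $B_n$ be the number of irregular rounds in $[K,n)$. Then
\[
h_0\,\E[W]\lesssim1+T\log(2+T),
\qquad
h_0\,\E[B_n]\lesssim1+T\log(n+T).
\]
\end{proposition}

By Lemma~\ref{lem:C}(a), IDS satisfies the hypothesis with $h_0=v_-/(2v_+)$.

For the proof, let $\xi$ be the midpoint between the smallest top mean and the largest bottom mean, so that $|\theta_a-\xi|\ge\Delta_a/2$. Let $o_{a,m}$ be the posterior odds, after $m$ samples, that arm $a$ lies on the wrong side of $\xi$. For a top arm this is $\Pi(x_a<\xi)/\Pi(x_a>\xi)$.

\begin{lemma}\label{lem:odds}
$\sum_a\sum_{m\ge1}\E[o_{a,m}]\lesssim T\log(2+T)$.
\end{lemma}

\begin{proof}
By symmetry, let $a$ be a top arm. Put $g=\theta_a-\xi$, and let $L$ be the likelihood of its first $m$ rewards. Choose an interval $J\subseteq[\xi+g/3,\xi+2g/3]$ of length $\min(g/3,m^{-1/2})$. Let $y\in J$ be the point at which $\eta$ equals its average over $J$. By Jensen's inequality,
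\[
\int_JL\ge|J|\,L(y)\,e^{-O(m|J|^2)}\gtrsim|J|\,L(y).
\]
For $x\in\Lambda$ with $x<\xi$, a direct calculation gives
\[
\frac1m\log\E\frac{L(x)}{L(y)}
=-\int_0^{\eta(y)-\eta(x)}\!\!\int_0^{\eta(\theta_a)-\eta(y)}\Psi''(\eta(x)+s+s')\,ds'\,ds
\le-\frac{v_-}{v_+^2}(y-x)(\theta_a-y).
\]
Integrating over $x<\xi$ and using the bounds on the prior,
\[
\E[o_{a,m}]\lesssim\frac{e^{-mg^2/c}}{|J|\,mg}\lesssim e^{-mg^2/c}\Big(1+\frac1{mg^2}\Big).
\]
The sum over $m$ is $O(g^{-2}\log(2+g^{-2}))$. Finally, $g\ge\Delta_a/2$ and $\sum_a\Delta_a^{-2}\lesssim T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explore}]
We drop the subscript $t$ from $\A_t$ and $\A_t'$.

\emph{Exceptional rounds.} Work on $\cE_t$. Suppose first that $\A=\I$. Then $\bx$ is conditioned on an event of posterior probability at least $t^{-c}\psi(G_t)$. A pair $(i,j)$ from the two set differences has $x_j>x_i$. By Lemma~\ref{lem:posterior} and a union bound, the round is irregular with conditional probability at most $K^2t^{2c-c_1}$. This is at most $t^{-3}$ for large $c_1$.

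Suppose next that $\A\ne\I$, and take $i\in\I\setminus\A$ and $j\in\A\setminus\I$. Since $C^+_{j,i}(\bN_t;\bth)=0$, \eqref{eq:lip} gives $C^+_{j,i}(\bN_t;\bth_t)\lesssim\log t$. Therefore $\Pi_t(\I(\bx)\ne\A)\ge\Pi_t(x_i>x_j)\ge t^{-c}$. For large $c_2$, Lemma~\ref{lem:posterior} bounds the posterior probability of an atypical draw by $t^{-c-3}$. Altogether, round $t$ is exceptional with probability $O(t^{-3})$.

\emph{Early rounds.} With probability at least $1/2$, the first arm $b$ of $\A\triangle\A'$ is nominated, necessarily against a later arm. So an unsettled arm is played with conditional probability at least $h_0/2$. There are at most $36\rho_n^2\sum_b\Delta_b^{-2}\lesssim T\log n$ such plays before time $n$. Hence the expected number of early rounds before $n$ is $O(T\log n/h_0)$.

\emph{Wasted rounds.} Consider a wasted round in which the first arm $b$ of $\A\triangle\A'$ is a bottom arm. Put $r=\rho_t/\sqrt{N_{t,b}}<\Delta_b/6$. At $b$ and at every later arm, both draws are within $r$ of the true mean. Let $a$ be the first arm of $\I\setminus\A$. We make two observations.

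(i) \emph{Arm $a$ comes before $b$.} One of $\A,\A'$ contains $b$, so it omits some top arm $a_0$. In the corresponding draw, the value of $a_0$ is at most $\theta_b+r<\theta_{a_0}-r$. Thus $a_0$ comes before $b$. The two sets agree on the arms before $b$, so $a_0\notin\A$. Hence $a$ comes before $b$, and $a\notin\A'$ as well.

(ii) \emph{The $k$-th largest coordinate of $\bx$ is below $\xi$.} If $b\in\A'$, this follows from $x_b\le\theta_b+r<\xi$. Otherwise $b\in\A$. Take $b'\in\A'\setminus\A$, which comes after $b$. Then $x_{b'}\le y_{b'}+2r\le y_b+2r\le\theta_b+3r<\xi$.

Now condition on $\cG_t$ and $\by$, which determine $\A$ and $a$. Let $\mathcal S$ be the set of vectors $\bx_{-a}$ with the following three properties: the set $\mathcal J$ of their $k$ largest coordinates differs from $\A$; every arm of $\mathcal J\triangle\A$ comes after $a$; and their $k$-th largest coordinate is below $\xi$. By (i) and (ii), the wasted round has $\bx_{-a}\in\mathcal S$ and $x_a<\xi$.

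Suppose instead that $\bx_{-a}\in\mathcal S$ and $x_a>\xi$. Then $\A'$ is $\mathcal J$ with one member replaced by $a$, so $a$ is the first arm of $\A'\setminus\A$. Also $\A\setminus\A'$ contains the nonempty set $\A\setminus\mathcal J$, so its last arm comes after $a$. In this case $a$ is played with probability at least $h_0/2$.

Under $\Pi_t$, $x_a$ is independent of $\bx_{-a}$, and both of these events are contained in $\{\I(\bx)\ne\A\}$. The ratio of their conditional probabilities is therefore $o_{a,N_{t,a}}$, which gives
\[
\Prob(\text{round $t$ is wasted and }b\notin\I\mid\cG_t,\by)\le\frac2{h_0}\,o_{a,N_{t,a}}\,\Prob(I_t=a\mid\cG_t,\by).
\]
When $b$ is a top arm, reverse all signs and replace the sets by their complements. The nomination rule is invariant under this change, and the same bound holds with $a$ the first arm of $\A\setminus\I$. Each arm is played at most once at each value of its count. Hence the expected number of wasted rounds is at most
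\[
\frac2{h_0}\,\E\sum_{t\ge K}o_{I_t,N_{t,I_t}}\le\frac2{h_0}\sum_a\sum_{m\ge1}\E[o_{a,m}],
\]
and Lemma~\ref{lem:odds} completes the proof.
\end{proof}

\subsection{Comparison with the optimal allocation}

Fix $n$, and put $S=K+T\log n$ and $\eps=\eps_n=\sqrt{S/n}$. We may assume $\eps\le1/4$, since otherwise the theorem holds with $c=4$. Then $T\le n$ and $n\ge16K$.

For $K\le t\le n$, define $X_t=TG_t\mathbf 1_{\cE_n}$ and $f_t=\E[X_t]/t$. By \eqref{eq:lip} and $T\,\Gamma(\bN_t)\le t$,
\begin{equation}\label{eq:X}
\sqrt{X_t}\le\sqrt t+O(\sqrt S),
\qquad
|X_t-T\,\Gamma(\bN_t)|\lesssim\eps n\quad\text{on }\cE_n.
\end{equation}
Let $\cR$ be the set of regular rounds before $n$ if $\cE_n$ holds, and the empty set otherwise. The event $\{t\in\cR\}$ belongs to $\cF_t$. Put $B=n-|\cR|$. Proposition~\ref{prop:explore} gives $\E[B]\lesssim S$. Finally, let
\[
a_u=\frac1u\sum_{t=n-u}^{n-1}f_t,
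\qquad
u_0=\lfloor n/2\rfloor.
\]

\begin{lemma}\label{lem:global}
$a_{u_0}\ge1-O(\eps)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:entropy} and \eqref{eq:count1} give $\E\sum_{t\in\cR}\log R_t(\bp^*)\ge\E\log|\cR|!$. The $m$-th element of $\cR$ is at most $m+B$. Since $\log(1+x)\le\sqrt x$,
\[
\sum_{t\in\cR}\log t-\log|\cR|!\le\sum_{m=1}^n\sqrt{B/m}\le2\sqrt{nB}.
\]
Consequently,
\begin{equation}\label{eq:global}
\E\sum_{t\in\cR}\log\frac{R_t(\bp^*)}t\ge-O(\eps n).
\end{equation}
By \eqref{eq:ratio}, $R_t(\bp^*)\le(\sqrt{X_t}+O(\sqrt S))^2$ for $t\in\cR$. By \eqref{eq:X}, each term of \eqref{eq:global} with $t<n-u_0$ is at most $O(\sqrt{S/t})$, and these bounds sum to $O(\eps n)$. Each later term is at most $X_t/t-1+O(\eps)$. For $t\notin\cR$ we have $X_t/t-1\ge-1$. Thus $u_0(a_{u_0}-1)\ge-O(\eps n)-\E[B]$.
\end{proof}

\subsection{Comparison with an earlier allocation}

\begin{lemma}\label{lem:local}
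If $\eps n\le u\le u_0$, then $f_{n-u}\le a_u+O\big(\sqrt{Su}/n+S/u\big)$.
\end{lemma}

\begin{proof}
Put $s=n-u\ge n/2$ and $\kappa=\sqrt{S/u}\le\sqrt\eps\le1/2$. Fix $t\in\cR$ with $t\ge s$, and let $(i,j)$ be the nominated pair. Write $R_t=R_t(\bN_s)\ge1$, $U_s=U(\bN_s)$, $U_t=U(\bN_t)$ and
\[
Y_t=T\,C^+_{i,j}(\bN_t;\bth_t)\le X_t+O(S).
\]

\emph{Step 1: the change in the estimates.} By \eqref{eq:conc2}, the estimates of arms $i$ and $j$ move by at most $O(\sqrt{(U_s-U_t)\log n}+\chi U_s\log n)$ between times $s$ and $t$. Lemma~\ref{lem:C}(b), applied at the counts $\bN_s$, and Lemma~\ref{lem:C}(c) give
\[
\sqrt{X_s}\le\sqrt{T\,C^+_{i,j}(\bN_s;\bth_s)}\le\sqrt{Y_t/R_t}+O\Big(\sqrt{S(1-1/R_t)}+\chi\sqrt{TU_s}\log n\Big).
\]
Under (E), Lemma~\ref{lem:C}(a) gives $X_s\lesssim T/U_s$. So in both cases $\chi\sqrt{X_sTU_s}\log n\lesssim S$. For nonnegative numbers, $x\le y+z$ implies $x^2\le y^2+2xz$. This and the inequality of arithmetic and geometric means yield
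\[
X_s\le Y_t/R_t+\kappa X_s(1-1/R_t)+c_3S/\kappa.
\]
Define $b=\big((1-\kappa)X_s-c_3S/\kappa\big)_+$. This variable is $\cG_s$-measurable and satisfies $0\le b\le X_s\lesssim n$. We claim that
\begin{equation}\label{eq:local}
X_t\ge X_s+b\,(R_t-1)-O(S/\kappa).
\end{equation}
If $b>0$, multiply the preceding inequality by $R_t$ and rearrange. If $b=0$, then $X_s\le2c_3S/\kappa$, and the claim follows from $X_t\ge0$.

\emph{Step 2: rescaling time.} Put $\lambda_t=t/s\in[1,2]$. We have $R_t/\lambda_t\ge1+\log(R_t/\lambda_t)$ and
\[
(X_s-b)(1-1/\lambda_t)\lesssim(\kappa n+S/\kappa)\,u/n\lesssim\sqrt{Su}.
\]
Dividing \eqref{eq:local} by $\lambda_t$ therefore gives
\[
X_t/\lambda_t\ge X_s+b\,(\log R_t-\log\lambda_t)-O(\sqrt{Su}).
\]
For the at most $B$ rounds in $[s,n)$ outside $\cR$, we use $X_t/\lambda_t\ge0\ge X_s-O(n)$.

\emph{Step 3: summation.} By Lemma~\ref{lem:entropy} with $\bq=\bN_s$,
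\[
\E\Big[b\sum_{t\in\cR,\,t\ge s}\log R_t\Big]\ge\E\Big[b\sum_{t\in\cR,\,t\ge s}\log\frac{N_{t,I_t}}{N_{s,I_t}}\Big].
\]
By \eqref{eq:count2} and $u\le s$, the last sum is at least
\[
\int_0^u\log(1+y/s)\,dy-(B+K)\ge\sum_{t=s}^{n-1}\log\lambda_t-(B+K).
\]
Since $\log\lambda_t\ge0$ and $\E[B]+K\lesssim S$, summing the bounds of Step 2 gives
\[
s\sum_{t=s}^{n-1}f_t\ge us\,f_s-O\big(u\sqrt{Su}+nS\big).
\]
Divide by $us$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:rate}}

The averages satisfy $(u-1)(a_u-a_{u-1})=f_{n-u}-a_u$. Put $u_1=\lceil\eps n\rceil\le u_0$. Lemmas~\ref{lem:global} and~\ref{lem:local} give
\[
a_{u_1}\ge a_{u_0}-O\Bigg(\sum_{u=u_1+1}^{u_0}\Big(\frac{\sqrt S}{n\sqrt u}+\frac S{u^2}\Big)\Bigg)\ge1-O(\eps).
\]
So some $t\in[n-u_1,n)$ has $\E[X_t]\ge n-O(\eps n)$. Since $\Gamma(\bN_t)\le\Gamma(\bN_n)$, \eqref{eq:X} implies $\E[T\,\Gamma(\bN_n)]\ge n-O(\eps n)$. This is the first claim.

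On $\cE_n$, Lemma~\ref{lem:posterior} bounds the posterior error by $K^2n^ce^{-G_n}$. Hence $-T\log\Pi_n(\I(\bx)\ne\I)\ge X_n-O(S)$ on every sample path. By \eqref{eq:X} and the first claim, $\E[X_n]\ge n-O(\eps n)$. This gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:confidence}}\label{app:confidence}

\paragraph{Correctness.}
Suppose the algorithm stops at time $t$ with a wrong answer. Then $C^+_{j,i}(\bN_t;\bth_t)>\gamma_t$ for some $(i,j)\in\I\times\I^c$. The true means are feasible in \eqref{eq:Cplus}, so
\[
N_{t,i}\,d(\theta_{t,i},\theta_i)+N_{t,j}\,d(\theta_{t,j},\theta_j)>\gamma_t.
\]
For fixed counts the two terms are independent. By Chernoff's bound each exceeds $z$ with probability at most $2e^{-z}$, since projection onto $\Lambda$ can only reduce it. Their sum therefore exceeds $\gamma_t$ with probability at most $4(1+\gamma_t)e^{-\gamma_t}\le16\,\delta t^{-7}$, where we used $1+\gamma_t\le4t(1+\ell)$. There are at most $t^2/4$ pairs of arms and $t^2/2$ pairs of counts. The error probability is thus at most $2\delta\sum_{t\ge2}t^{-3}<\delta$.

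\paragraph{Notation.}
We let sampling continue after $\tau=\tau_\delta$. Put
\[
L=\log(K+T+\ell),\quad S=K+TL,\quad n_0=\lceil T\ell+S\rceil,\quad\eps=\sqrt{S/n_0},\quad n_1=c_4n_0,
\]
where $c_4\ge4$ is an integer chosen below. Note that $\log n_1\lesssim L$. If $G_t>0$, then $\hat\I_t=\I$ and $G_t$ equals the stopping statistic. Hence $G_t\le\gamma_t$ for $K\le t<\tau$.

\paragraph{The tail beyond $n_1$.}
Consider a regular round $t<\min(\tau,n)$. By \eqref{eq:greedy} and Lemma~\ref{lem:C}(a), the earlier candidate $a$ has $N_{t,a}\le c(\ell+\log n)/\Delta_a^2$. An unsettled arm obeys a bound of the same form. So in every regular or early round before $\min(\tau,n)$, an arm obeying this bound is played with conditional probability at least $h_0/2$.

There are at most $O(T(\ell+\log n))$ such plays. Choose $c_4$ so that this number is at most $h_0n/8$ for all $n\ge n_1$. By Azuma's inequality, the probability of $n/2$ or more regular or early rounds before $\min(\tau,n)$ is then at most $e^{-n/c}$. Outside that event, $\tau>n$ implies $W\ge n/2-K\ge n/4$. By Proposition~\ref{prop:explore},
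\[
\E[(\tau-n_1)_+]=\sum_{n\ge n_1}\Prob(\tau>n)\le O(1)+4\E[W]\lesssim S.
\]

\paragraph{The rounds between $n_0$ and $n_1$.}
Let $Q=T\,\Gamma(\bN_{n_0})\in(0,n_0]$ and $D=n_0-Q+\eps n_0$. Theorem~\ref{thm:rate} gives $\E[D]\lesssim\eps n_0$. Let $M$ be the number of regular rounds in $[n_0,\min(\tau,n_1))$, and put $\bar M=\E[M\mid\cG_{n_0}]$.

If $Q<n_0/2$, then $\bar M\le n_1\lesssim D$. If $Q\ge n_0/2$, then in each of these rounds \eqref{eq:ratio} gives
\[
R_t(\bN_{n_0})\le\frac{T(\sqrt\ell+O(\sqrt L))^2}Q\le\frac{n_0(1+O(\eps))}Q,
\qquad\text{so}\qquad
\log R_t(\bN_{n_0})\lesssim\frac D{n_0}.
\]
Since $M\le c_4n_0$, the right side of \eqref{eq:count2} with $s=n_0$ is $\gtrsim(M-K)_+^2/n_0$. Lemma~\ref{lem:entropy} and Jensen's inequality now give $(\bar M-K)_+^2\lesssim D\bar M$, and so $\bar M\lesssim D+K$. Combining the two cases, $\E[M]\lesssim\eps n_0$.

Finally, $\tau\le n_0+M+B_{n_1}+(\tau-n_1)_+$. Therefore
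\[
\E[\tau]\le n_0+O(\sqrt{Sn_0})\le T\ell+O(\sqrt{T\ell S}+S),
\]
which is the stated bound. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

By reversing signs if necessary, assume that there are at least $K/2$ bottom arms. Fix $[x_0,x_0+\Delta_0]\subseteq\Lambda_0$. Put $\zeta=c_0\sqrt{K\log K/n}\le c_0\Delta$, where $c_0\le1/2$ is a small constant.

We draw an instance at random. All top arms have mean $x_0+\Delta$. Independently, each bottom arm is \emph{raised} to mean $x_0+\zeta$ with probability $K^{-1/2}$, and otherwise has mean $x_0$. All gaps lie in $[\Delta/2,\Delta]$, and $T\asymp K/\Delta^2$.

Let $M$ be a median of the final counts of the bottom arms. At least $K/4$ of them have count at most $M$, and at least $K/4$ have count at least $M$. In particular, $M\le4n/K$.

\paragraph{Some raised arm is overlooked.}
Let $L_{j,m}$ be the likelihood ratio of mean $x_0+\zeta$ to mean $x_0$ on the first $m$ rewards of arm $j$. Under either mean, $L_{j,m}^{-5}$ is a submartingale, by Jensen's inequality. For small $c_0$, a second-order expansion of $\Psi$ gives $\E[L_{j,m}^{-5}]\le e^{O(m\zeta^2)}$. By Doob's inequality,
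\[
\Prob\Big(\min_{m\le4n/K}L_{j,m}<K^{-1/4}\Big)\le K^{-5/4+O(c_0^2)}\le K^{-9/8}.
\]
Given the history, the indicators of being raised are independent, and the odds for arm $j$ are at least $K^{-1/2}L_{j,N_{n,j}}$. So the probability that no raised arm has count at most $M$ is at most
\[
K^{-1/8}+(1+K^{-3/4})^{-K/4},
\]
which tends to zero. By Markov's inequality, so does the probability that more than $K/8$ arms are raised. For $K\ge K_0$, with probability at least $1/2$, some raised arm has count at most $M$ and at least $K/8$ unraised bottom arms have count at least $M$. We work on this event.

\paragraph{The resulting loss.}
If $M\le n/(c_5K)$ for a large constant $c_5$, then Lemma~\ref{lem:C}(a) gives $T\,\Gamma(\bN_n)\le O(KM)\le n/2$.

Otherwise, put $\alpha=\exp(-2v_-\zeta/(v_+\Delta))$. By Lemma~\ref{lem:C}(a) and (b), raising a bottom arm multiplies its information against any top arm by at most $\alpha$. By homogeneity and monotonicity, multiplying its count by $\alpha$ multiplies that information by at least $\alpha$. Thus an unraised arm with count $\alpha M$ has at least as much information against each top arm as the overlooked arm has.

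We can therefore lower at least $K/8$ counts from $M$ or more to $\alpha M$ without decreasing $\Gamma$. This removes $\gtrsim n\zeta/\Delta$ samples. Since $T\,\Gamma(\bq)\le\sum_iq_i$, we obtain $n-T\,\Gamma(\bN_n)\gtrsim n\zeta/\Delta$.

In both cases the relative gap is $\gtrsim\zeta/\Delta\asymp\sqrt{T\log K/n}$. The gap is always nonnegative, so averaging over the random instance proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:logK}}

Give each top arm weight $K^{1/4}$ and each bottom arm weight $(1+o(1))/d(x_0,x_1)$. The pooled means tend to $x_1$, so a suitable choice of the $o(1)$ term makes $\Gamma\ge1$. Hence $T\le(1+o(1))K/d(x_0,x_1)$.

Permute the labels uniformly at random before running the algorithm. This preserves $\delta$-correctness and replaces $\E[\tau]$ by its average over relabelings, which we may assume is finite. Fix a bottom arm $j$, and let $\bm\lambda$ be $\bth$ with the mean of $j$ raised to $x_1$. Put $\mathcal J=\I\cup\{j\}$ and fix $i_0\in\I$.

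Lowering the mean of $i_0$ slightly in $\bm\lambda$ gives an instance with answer $\mathcal J\setminus\{i_0\}$. By continuity at each finite horizon, the probability under $\bm\lambda$ of stopping with any other answer is at most $\delta$. By symmetry, the $k$ answers $\mathcal J\setminus\{i\}$ with $i\in\mathcal J\setminus\{i_0\}$ are equally likely. So the event $A$ of stopping with answer $\I$ has $\Prob_{\bm\lambda}(A)\le\delta/k$, while $\Prob_{\bth}(A)\ge1-\delta$.

Lemma 1 of \citet{KCG16} states that $\sum_i\E_{\bth}[N_{\sigma,i}]\,d(\theta_i,\lambda_i)\ge\mathrm{kl}(\Prob_{\bth}(A'),\Prob_{\bm\lambda}(A'))$ for an almost surely finite stopping time $\sigma$ and an event $A'$ determined by time $\sigma$, where $\mathrm{kl}$ is the binary divergence. Apply it with $\sigma=\min(\tau,n)$ and $A'=A\cap\{\tau\le n\}$, and let $n\to\infty$:
\[
\E_{\bth}[N_{\tau,j}]\,d(x_0,x_1)\ge(1-\delta)\log(k/\delta)-\log2\ge\ell+\tfrac14\log K-O(1).
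\]
Summing over the $K-k$ bottom arms completes the proof. \qed

\section{Proof of Proposition~\ref{prop:tuning}}\label{app:tuning}

Proposition~\ref{prop:explore} applies with $h_0=\min(\beta,1-\beta)$, and \eqref{eq:greedy} does not depend on the selection rule.

\paragraph{The fair coin.}
We may assume $\eps_n\le1$. Let $z_t=(\sqrt{\Gamma(\bN_t)}+c\sqrt{\log t})^2$, which increases with $t$. By \eqref{eq:greedy}, a regular round has $C_{i,j}(\bN_t;\bth)\le z_t\le C_{i,j}(z_tT\bp^*;\bth)$. So one candidate $a$ has $N_{t,a}\le z_tTp_a^*$, and it is played with probability $1/2$. There are at most $z_nT$ such plays before time $n$. Hence
\[
\tfrac12\big(n-K-\E[B_n]\big)\le\E[Tz_n]\le\E[T\,\Gamma(\bN_n)]+O(\eps_nn).
\]

\paragraph{An instance that defeats every coin.}
Fix $0<\zeta\le1/4$ and an integer $m$. The top arms are $m$ \emph{outer} arms of mean $1$ and one arm of mean $\zeta$. The bottom arms are $m$ outer arms of mean $-1$ and one arm of mean $-\zeta$. Weight $2$ on each outer arm and weight $\zeta^{-2}$ on the other two arms give $\Gamma\ge1$. So $T\le4m+2\zeta^{-2}$.

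Every outer arm $a$ satisfies $\Gamma(\bN)\le(1+\zeta)^2N_a/2$. An outer top arm $i$ and an outer bottom arm $j$ have $C_{i,j}(\bN;\bth)\ge\min(N_i,N_j)$. Since $(1+\zeta)^2/2\le25/32$, \eqref{eq:greedy} shows that a regular round nominates two outer arms only if one of them has $O(\log t)$ samples. That arm is played with probability at least $h_0$. So, apart from $o(n)$ rounds in expectation, each round is regular and nominates at most one outer arm.

Let $P^+$ and $P^-$ be the total counts of the outer top and outer bottom arms at time $n$. In a regular round the top candidate is played with probability $\beta$. Therefore
\[
\frac{\E[P^+]}\beta+\frac{\E[P^-]}{1-\beta}\le n+o(n).
\]
Also $P^\pm\ge2m\,\Gamma(\bN_n)/(1+\zeta)^2$, and $1/\beta+1/(1-\beta)\ge4$. It follows that
\[
\limsup_{n\to\infty}\frac{\E[\Gamma(\bp_n)]}{\Gamma^*}\le\frac{(1+\zeta)^2(4m+2\zeta^{-2})}{8m}.
\]
Take $\zeta$ small and then $m$ large. \qed

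\section{Facts about the exponential family and properties of \texorpdfstring{$C_{i,j}$}{Cij}}\label{app:facts}

We use the standard identities $\eta'=1/V$, $\partial_xd(y,x)=(x-y)/V(x)$, $\partial_yd(y,x)=\eta(y)-\eta(x)$ and
\begin{equation}\label{eq:d}
d(y,x)=(y-x)^2\int_0^1\frac{1-s}{V(x+s(y-x))}\,ds.
\end{equation}

\begin{lemma}\label{lem:C}
Let $\bvt\in\Lambda^K$, $D=|\vartheta_i-\vartheta_j|$, $U=U(\bq)$ and $\omega=v_-/v_+$.
\begin{itemize}
\item[\textup{(a)}] $D^2/(2v_+U)\le C_{i,j}(\bq;\bvt)\le D^2/(2v_-U)$, and $h_{i,j}(\bq;\bvt)\ge\omega\,q_j/(q_i+q_j)$.
\item[\textup{(b)}] $\partial C_{i,j}/\partial\vartheta_i$ has the sign of $\vartheta_i-\vartheta_j$ and absolute value between $D/(v_+U)$ and $D/(v_-U)$. The function $\sqrt{C^+_{i,j}(\bq;\cdot)}$ is $O(U^{-1/2})$-Lipschitz in each of $\vartheta_i$ and $\vartheta_j$.
\item[\textup{(c)}] $R=R(\bN,\bq;\bvt)$ satisfies $R\asymp U(\bq)/U(\bN)$. If $\bN\ge\bq$, then $1-1/R\ge\omega\,(1-U(\bN)/U(\bq))$.
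\item[\textup{(d)}] $2v_-\sum_a\Delta_a^{-2}\le T\le4v_+\sum_a\Delta_a^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $q_i|\vartheta_i-\bar\vartheta|=D/U$ and $q_i(\vartheta_i-\bar\vartheta)^2=(D^2/U)\,q_j/(q_i+q_j)$. With \eqref{eq:d}, this gives (a).

Since $\bar\vartheta$ minimizes the weighted sum of divergences, $\partial C_{i,j}/\partial\vartheta_i=q_i(\eta(\vartheta_i)-\eta(\bar\vartheta))$. This gives the first part of (b). The second part follows on dividing by $2\sqrt{C_{i,j}}$ and using (a).

The first part of (c) follows from (a). For the second, note that $\partial\log(1/U)/\partial\log q_i=q_j/(q_i+q_j)$. Integrating the lower bound on $h$ along an increasing path from $\bq$ to $\bN$ gives $1/R\le y^\omega$, where $y=U(\bN)/U(\bq)$. Finally, $y^\omega\le1-\omega(1-y)$.

For (d), pair arm $a$ with the nearest arm on the other side of the boundary. Part (a) gives $\Gamma^*\le p_a^*\Delta_a^2/(2v_-)$, and summing the resulting bounds on $p_a^*$ gives the lower bound. The weights $q_a=4v_+/\Delta_a^2$ have $\Gamma(\bq)\ge1$, which gives the upper bound.
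\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:families}]
The function $h_{i,j}=1-h_{j,i}$ depends on $\bq$ only through $w=\log(q_i/q_j)$. The case of equal means is immediate, so we may assume $\vartheta_i>\vartheta_j$. Write $x=\bar\vartheta$, $a=\vartheta_i-x$, $b=x-\vartheta_j$ and
\[
H(y)=\frac{(y-x)^2}{V(x)\,d(y,x)}.
\]
Since $dx/dw=ab/(a+b)$,
\[
\frac{d}{dw}\log\frac{h_{i,j}}{h_{j,i}}=1-\frac{b\,H(\vartheta_i)+a\,H(\vartheta_j)}{a+b}.
\]
It suffices to show that the weighted average on the right is at least one.

If $V$ is concave, then $V(x+s(y-x))\ge(1-s)V(x)$, and \eqref{eq:d} gives $H\ge1$.

For gamma rewards of shape $\nu$, we have $V(x)=x^2/\nu$ and $d(y,x)=\nu(z-1-\log z)$ with $z=y/x$. The inequality $\log z\ge1-1/z$ gives $H(y)\ge y/x$. The weighted average is then at least $(b\vartheta_i+a\vartheta_j)/((a+b)x)=1$.
\end{proof}

\end{document}
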